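\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nor}{\mathcal N}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Large Weights Cannot Replace a Second Hidden Layer\\ in the Classification of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the depth that a neural network needs to classify data from a Gaussian mixture model (GMM) in $\RR^d$. Jalali, Nuzman and Saniee showed that two hidden layers suffice. Their lower bound for one hidden layer leaves two possibilities open: a small network might use very large weights, or it might predict the labels without approximating the discriminant function. We rule out both for ReLU networks. We give a mixture of about $d^{1/5}$ spherical Gaussians whose Bayes risk is $\exp(-\Omega(d^{1/5}))$. A ReLU network of polynomial size with two hidden layers comes within a factor of two of this risk. With one hidden layer, reaching even its square root takes $\exp(\Omega(d^{1/20}))$ neurons. The bound is for the misclassification error itself, allows arbitrary real weights in both layers, and holds for every fixed piecewise polynomial activation. For analytic activations such as the sigmoid, we prove a lower bound on the margin error that allows doubly exponential outer weights.
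\end{abstract}

\section{Introduction}

This paper asks whether one hidden layer is enough to classify Gaussian mixtures efficiently. Let $(X,Y)\in\RR^d\times\{-1,1\}$ be a labelled observation whose two class distributions are finite mixtures of Gaussians. A function $f:\RR^d\to\RR$ is judged by its risk
\[
R(f)=\PP\big(\sgn f(X)\neq Y\big),\qquad \sgn(0):=1 .
\]
The smallest possible value is the Bayes risk $R^*$. It is attained by the sign of the discriminant function, which is a linear combination of Gaussian densities.

A Gaussian density is the exponential of a quadratic polynomial. This suggests one hidden layer for the quadratic and a second for the exponential. \citet{jalali} proved that this architecture works with a number of neurons linear in $d$ for each component. They also proved that, with one hidden layer, approximating a Gaussian discriminant in mean square takes exponentially many neurons \emph{or} exponentially large coefficients. This leaves the following question.
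\begin{quote}
Can a network of polynomial size with one hidden layer classify a GMM nearly optimally, if its weights may be arbitrary real numbers?
\end{quote}
We show that for ReLU networks the answer is no, when near optimality is measured relative to the Bayes risk.

\subsection{Related Work}

Separations between one and two hidden layers have mostly been proved for the square loss. \citet{eldan} proved an exponential separation with unrestricted weights, under a specially designed radial density. \citet{daniely} treated a product of spheres under an exponential bound on the weights. \citet{safran} treated the indicator of a ball, and \citet{bortolotto} recently obtained a separation for an oscillating radial function under the Gaussian measure. Such results do not bound the risk of a classifier. For example, membership in a ball is decided by the sign of $r^2-\sum_ix_i^2$, which is a sum of only $d$ univariate functions.

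\citet{telgarsky} does obtain separations for classification, by counting oscillations along a line. That method cannot give our result, since the Bayes classifier of our mixture changes sign only $O(d^{1/5})$ times on any line.

The closest results on the \emph{sign} of a shallow network come from circuit complexity. \citet{hajnal} used a correlation bound to handle small outer weights. \citet{forsteretal} used the sign-rank method of \citet{forster} to handle small integer inner weights, and \citet{mukherjee} adapted this to ReLU gates. With arbitrary weights in both layers the sign-rank can be very large \citep{chattopadhyay}. To our knowledge, only polynomial lower bounds for explicit functions are known in that case on the Boolean cube; see \citet{kane}. Our proof uses the continuity of the input distribution in an essential way, and it does not give a Boolean circuit lower bound. Table \ref{table} compares the settings.

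\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Inputs & Criterion & Restriction on weights\\ \hline\hline
\citet{eldan} & special radial density & square loss & none\\
\citet{daniely} & product of spheres & square loss & at most exponential\\
\citet{jalali} & Gaussian & square loss & subexponential outer weights\\
\citet{hajnal} & Boolean cube & sign & small integer outer weights\\
\citet{forsteretal} & Boolean cube & sign & small integer inner weights\\ \hline\hline
\textbf{Theorem \ref{thm:lower}} & \textbf{GMM} & \textbf{sign} & \textbf{none}\\ \hline
\end{tabular}
\caption{Superpolynomial lower bounds for networks with one hidden layer.}
\label{table}
\end{table}

\subsection{Our Contributions}

All of our results concern one explicit family of mixtures with $K+1$ centered spherical components.
\begin{enumerate}
\item A ReLU network with two hidden layers, polynomial size and polynomial weights attains the Bayes risk up to a factor $1+\delta$ (Theorem \ref{thm:upper}).
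\item A ReLU network with one hidden layer of $N$ neurons has risk at least $\exp(-C\log^4(Nd))$, whatever its weights, as long as $C\log^4(Nd)\le K$ (Theorem \ref{thm:lower}). This is our main result. To our knowledge, it gives the first superpolynomial separation between one and two hidden layers that is stated for the misclassification error and has no restriction on the weights.
\item For analytic activations, we prove a lower bound on the margin error that depends only logarithmically on the size of the outer weights (Theorem \ref{thm:analytic}).
\end{enumerate}

Section \ref{sec:setup} defines the mixture and the networks. Section \ref{sec:mainI} states the separation, and Section \ref{sec:method} describes the main tool. Section \ref{sec:mainII} treats analytic activations. Sections \ref{sec:prooflower} and \ref{sec:proofanalytic} prove the two lower bounds, and Section \ref{sec:conclusions} concludes. The appendices contain the remaining proofs.

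\section{Problem Formulations}\label{sec:setup}

We write $|x|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

\subsection{The Gaussian mixture}

Throughout, $K$ is an integer with $K_0\le K\le d^{1/5}$, where $K_0$ is a sufficiently large absolute constant. In particular $d$ is large. Put
\[
\kappa=K^{-2},\qquad \gamma_j=\Nor\big(0,(1+j\kappa)I_d\big),\qquad j=0,\dots,K .
\]
To generate $(X,Y)$, draw $j$ uniformly from $\{0,\dots,K\}$, draw $X\sim\gamma_j$, and set $Y=(-1)^j$. Thus
\begin{equation}\label{eq:risk}
R(f)=\frac1{K+1}\sum_{j=0}^K\gamma_j\{\sgn f\ne(-1)^j\}.
\end{equation}
All covariance matrices lie between $I_d$ and $(1+1/K)I_d$.

\subsection{Networks with one hidden layer}

A network with one hidden layer and activation $\sigma$ computes
\begin{equation}\label{eq:net}
f(x)=a_0+\sum_{i=1}^Na_i\,\sigma(\langle w_i,x\rangle+b_i).
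\end{equation}
Our main lower bound holds for a larger class.

\begin{definition}
For $N,k\ge1$, the class $\mathcal F(N,k)$ consists of the functions that agree almost everywhere with
\[
p_0(x)+\sum_{i=1}^Np_i(x)\,\one\{\langle w_i,x\rangle+b_i>0\},
\]
where $w_i\in\RR^d$, $b_i\in\RR$, and the $p_i$ are real polynomials of degree at most $k$. We call the $N$ summands \emph{gates}.
\end{definition}

ReLU, leaky ReLU and threshold networks with $N$ neurons belong to $\mathcal F(N,1)$. If $\sigma$ is piecewise polynomial of degree at most $k$ with $m$ breakpoints, then \eqref{eq:net} belongs to $\mathcal F(mN,k)$.

\section{Main Results I: Depth Separation with Unrestricted Weights}\label{sec:mainI}

We first record that the mixture is easy for two hidden layers. The construction follows the idea of \citet{jalali} and is given in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
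The Bayes risk satisfies $R^*\le2\exp(-d/(128K^4))$. For every $\delta\in(0,1]$ there is a ReLU network $f$ with two hidden layers, $O(d^{5/2}\delta^{-1/2})$ neurons and weights of size $O(d^3)$, such that $R(f)\le(1+\delta)R^*$.
\end{theorem}

The next theorem is our main result. Its proof is in Section \ref{sec:prooflower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. If $C_0k^2\log^4(Nd)\le K$, then every $f\in\mathcal F(N,k)$ satisfies
\[
R(f)\ \ge\ \exp\big(-C_0\,k\log^4(Nd)\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $K=\lfloor d^{1/5}\rfloor$. If $f\in\mathcal F(N,k)$ and $R(f)\le\sqrt{R^*}$, then
\[
N\ \ge\ d^{-1}\exp\big(c\,d^{1/20}/\sqrt k\big).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:upper}, $\sqrt{R^*}\le\sqrt2\,e^{-K/256}<e^{-K/512}$. If $512\,C_0k^2\log^4(Nd)\le K$, Theorem \ref{thm:lower} would give $R(f)\ge e^{-K/512}$. So this inequality fails, which is the claim.
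\end{proof}

Few components are needed for a superpolynomial separation. Take $K=\lceil\log^5d\rceil$ and consider ReLU networks of polynomial size. Two hidden layers reach risk $\exp(-\Omega(d/\log^{20}d))$, while one hidden layer cannot go below $\exp(-O(\log^4d))$.

Some condition on $k$ is necessary. Appendix \ref{app:upper} shows that the Bayes classifier is a function of $|x|^2$ with at most $K$ sign changes. It is therefore the sign of a polynomial of degree at most $2K$.

\section{Methodology}\label{sec:method}

\subsection{The difficulty with large weights}

For small weights one can argue as in \citet{hajnal}. Each gate has tiny correlation with the label under a suitable reweighting of the components, so $\EE[Yf(X)]$ is tiny. For an accurate classifier, $\EE[Yf(X)]$ is close to $\EE|f(X)|$, and this gives a contradiction.

With large weights the second step fails, because $\EE|f(X)|$ may come almost entirely from the small set of errors. Two kinds of gates cause this: gates that are rarely active, and groups of nearly coincident gates that cancel outside a thin slab. Both kinds can occur at every scale, so there need not be a threshold below which they can simply be ignored.

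We therefore adapt the distribution to the network. We find a convex piece of a hyperplane on which these gates are either avoided or negligible, and on which the rest of the network has comparable typical and maximal values. Passing to a subdomain to remove dominant gates is also the idea behind the lower bound of \citet{turan} for decision lists. The next subsection shows that the correlation bound survives on any convex piece of moderate measure and complexity.

\subsection{A test distribution inside a convex set}

We work in $\RR^{d-1}$, which will parametrize the hyperplane. Let
\[
\BB=\{|u|\le d\},\qquad \BB_0=\{|u|\le d/2\},\qquad \|p\|=\sup_{u\in\BB}|p(u)| ,
\]
and let $\nu=\Nor(0,4I_{d-1})$ and $\gamma_j'=\Nor(0,(1+j\kappa)I_{d-1})$. The following two statements are proved in Appendix \ref{app:tools}.

\begin{lemma}\label{lem:small}
Let $\mu$ be a Gaussian measure with mean in $\BB$ and covariance at least $I_{d-1}$. Let $p\ne0$ be a polynomial of degree at most $l$, where $1\le l\le K$. Then $\mu\{|p|\le\theta^l\|p\|\}\le d^2\theta$ for all $\theta>0$.
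\end{lemma}

\begin{proposition}\label{prop:test}
Let $2\le V\le e^{K/100}$ and $1\le k\le K/1000$. Let $Q$ be the intersection of $\BB_0$ with at most $V$ closed halfspaces, and suppose that $\nu(Q)\ge1/V$. Then there is a random pair $(U,I)\in Q\times\{0,\dots,K\}$ with the following properties.
\begin{enumerate}
\item[(a)] For every polynomial $p\neq0$ of degree at most $l$, where $1\le l\le k$, and every $\theta>0$,
\[
\PP\big(|p(U)|\le\theta^l\|p\|\big)\le2Vd^2\theta .
\]
\item[(b)] For all measurable sets $E_0,\dots,E_K$,
\[
\PP(U\in E_I)\le2V^4\Big(\sum_j\gamma_j'(E_j)\Big)^{1/2}.
\]
\item[(c)] For every polynomial $p$ of degree at most $k$ and every affine function $h$,
\[
\big|\EE\big[(-1)^I\,p(U)\,\one\{h(U)>0\}\big]\big|\le e^{-K/200}\|p\| .
\]
\end{enumerate}
\end{proposition}

Part (a) says that $U$ is spread out. Part (b) says that errors which are rare under the mixture remain rare. Part (c) says that no single gate is correlated with the label.

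\section{Main Results II: Analytic Activations}\label{sec:mainII}

The networks constructed by \citet{jalali} have smooth activations. Our second lower bound covers the logistic sigmoid, $\tanh$, softplus and GELU. It needs a bound on the weights. Such a bound is meaningful only when the scale of the output is fixed, so we use the margin error $\PP(Yf(X)<1)$.

\begin{theorem}\label{thm:analytic}
Let $A\ge3$ and $W\ge1$. Suppose that $\sigma$ extends holomorphically to the strip $|\operatorname{Im}z|<1$ and satisfies $|\sigma(z)|\le A(1+|z|)$ there. Let $f$ have the form \eqref{eq:net} with $|w_i|\le W$ and $|a_i|,|b_i|\le A$. If $NW\log A\le e^{K/2}$, then
\[
\PP\big(Yf(X)<1\big)\ \ge\ \frac{c}{d\,NW\log A}.
\]
\end{theorem}

For $K=\lfloor d^{1/5}\rfloor$, a margin error of at most $\sqrt{R^*}$ therefore forces $NW\log A\ge\exp(cd^{1/5})$. A network of polynomial size with polynomial inner weights would need doubly exponential outer weights or biases.

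\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

We group nearly coincident gates into cores (Subsection \ref{sub:cores}). We then trim the domain, so that a gate near a core is either hidden inside it or visible outside it (Subsection \ref{sub:trim}). Next we write the simplified network as a sum of localized terms (Subsection \ref{sub:tele}). Finally we examine the network along a dominant term and apply Proposition \ref{prop:test} (Subsections \ref{sub:probe} and \ref{sub:combine}).

\subsection{Coordinates and scales}

Increase $N$ by one to make room for a dummy gate, and put $n=Nd$. Gates with $w_i=0$ are absorbed into $p_0$. For a uniformly random unit vector $e$ and $w\neq0$, we have $\PP(|\langle e,w\rangle|\le|w|/n)\le\sqrt d/n$. Hence some $e$ satisfies $|\langle e,w_i\rangle|>|w_i|/n$ for all remaining $i$. The mixture is rotation invariant, so we may take $e$ to be the last coordinate vector.

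Write $x=(u,s)\in\RR^{d-1}\times\RR$. After changing the polynomials, and changing $f$ on a null set, we have
\[
f(u,s)=p_0(u,s)+\sum_{i=1}^Np_i(u,s)\,\one\{s>g_i(u)\},
\]
where each $g_i$ is affine and $|\nabla g_i|\le n$. Unused indices, of which there is at least one, are dummy gates with $g_i=0$ and $p_i=0$. The distance between gates $i$ and $i'$ is $\|g_i-g_{i'}\|$.

We use the parameters
\[
J=\lfloor\log_2N\rfloor,\quad V=n^{2J+6},\quad \Gamma=V^{6k},\quad G=\Gamma^{J+2},\quad \Lambda=G^2,\quad t_\ell=\Lambda^{2(\ell-J-1)} .
\]
Thus $t_{\ell+1}=\Lambda^2t_\ell$, $t_{J+1}=1$ and $\log\Lambda=O(k\log^3n)$. If $C_0$ is large enough, the hypothesis of the theorem gives
\begin{equation}\label{eq:budget}
V\le e^{K/100},\qquad k\le K/1000,\qquad 4G\,(n^3/t_0)^k\le e^{K/200}.
\end{equation}
We will prove that $R(f)\ge\Lambda^{-2J-5}$, which implies the theorem. We often use that $V\ge n^6$, and that $n\ge d$ exceeds any fixed multiple of $K$ or $k$.

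\subsection{Cores}\label{sub:cores}

For $\ell\ge0$, join two gates when their distance is at most $t_\ell$. A connected component of this graph with at least $2^\ell$ gates is an \emph{$\ell$-cluster}. Every gate lies in a $0$-cluster, and any two clusters are nested or disjoint. So the maximal clusters partition the gates. We call them \emph{cores}.

The \emph{level} of a core $S$ is the largest $\ell$ for which $S$ is an $\ell$-cluster. It is at most $J$, and no gate of $S$ lies in an $\ell'$-cluster with $\ell'>\ell$. Choose one gate of $S$ as its center and denote its affine function by $g_S$. Every gate of $S$ is within $Nt_\ell$ of $g_S$.

Two distinct cores of level $\ell$ have centers more than $t_{\ell+1}$ apart. Otherwise their union would lie in an $(\ell+1)$-cluster.

Given a core $S$, consider the cores $T$ of a higher level $\ell'$ with $\|g_S-g_T\|\le\Lambda t_{\ell'}$. By the last remark there is at most one for each $\ell'$. The one of lowest level, if there is any, is the \emph{parent} of $S$. This makes the cores into a forest in which each core has at most $J$ ancestors. The \emph{family} of $S$ consists of the gates of $S$ and of all its descendants.

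\begin{lemma}\label{lem:cores}
Let $S$ be a core of level $\ell$.
\begin{enumerate}
\item[(i)] Every gate in the family of $S$ is within $2\Lambda t_\ell$ of $g_S$. This quantity is at most $t_{\ell+1}/4$ and at most $2/\Lambda$.
\item[(ii)] If $T$ has level $\ell'>\ell$ and is not an ancestor of $S$, then $\|g_S-g_T\|\ge\Lambda t_{\ell'}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing along a path in the forest gives the bound $Nt_\ell+\Lambda(t_\ell+t_{\ell-1}+\cdots)\le2\Lambda t_\ell$. This proves (i).

For (ii), let $S'$ be the highest core of level below $\ell'$ among $S$ and its ancestors. By (i), $\|g_S-g_{S'}\|\le t_{\ell'}$. If the claim failed, then $\|g_{S'}-g_T\|\le\Lambda t_{\ell'}$, so $S'$ would have a parent of level at most $\ell'$. By the choice of $S'$ that level would equal $\ell'$. The parent would then be $T$, a contradiction.
\end{proof}

\subsection{Trimming the domain}\label{sub:trim}

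We process the forest from the top. Each core that we reach is declared \emph{hidden} or \emph{kept}. Descendants of hidden cores are not processed.

\paragraph{Cores without a parent.} Start with $Q=\BB_0$ and $\alpha=1$. Suppose that some parentless core $T$, not yet hidden, and some sign satisfy
\[
\nu\big(Q\cap\{\pm g_T<\alpha-1/n\}\big)\le1/n .
\]
Then remove this set from $Q$, decrease $\alpha$ by $1/n$, and declare $T$ hidden. Repeat for as long as possible, and call the final values $Q_*$ and $\alpha_*$. There are at most $N$ steps, so $\nu(Q_*)\ge1/2$ and $\alpha_*\ge1-1/d$.

The gates in the families of these hidden cores are called \emph{outer}. By Lemma \ref{lem:cores}(i), each outer gate satisfies one of the following throughout $Q_*$:
\begin{equation}\label{eq:outer}
g_i\ge\alpha_*-2/\Lambda\qquad\text{or}\qquad g_i\le-\alpha_*+2/\Lambda .
\end{equation}
The other parentless cores are kept. At least one is kept, since the parentless core whose family contains a given dummy gate has $\|g_T\|\le2/\Lambda$. For each kept parentless core put
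\[
Q_T^{\rm in}=Q_*\cap\{|g_T|\le\alpha_*-1/n\}.
\]

We claim that $\nu(Q_T^{\rm in})\ge n^{-4}$. We may assume that this measure is below $1/(2n)$. Since the process has stopped, the parts of $Q_*$ where $g_T>\alpha_*-1/n$ and where $g_T<-\alpha_*+1/n$ then both have measure above $1/(2n)$. The image of $\nu|_{Q_*}$ under $g_T$ has a log-concave density, supported on an interval of length at most $nd\le n^2$. This density is at least $1/(2n^3)$ at some point on each side of the middle interval. By log-concavity it is at least $1/(2n^3)$ on the whole middle interval, whose length exceeds $1$. The claim follows.

\paragraph{Children of a kept core.} Let $S$ be a kept core of level $\ell$. Start with $Q=Q_S^{\rm in}$ and $\alpha=nt_\ell$. Suppose that some child $T$ of $S$, not yet hidden, satisfies
\[
\nu\big(Q\cap\{|g_T-g_S|>\alpha+t_\ell\}\big)\le\nu(Q_S^{\rm in})/n .
\]
Then remove this set from $Q$, increase $\alpha$ by $t_\ell$, and declare $T$ hidden. Repeat for as long as possible, and call the final values $Q_S$ and $\alpha_S$. We have $\nu(Q_S)\ge\nu(Q_S^{\rm in})/2$ and $\alpha_S\le2nt_\ell$.

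The other children are kept. For each of them we can choose a sign so that
\[
Q_T^{\rm in}=Q_S\cap\{\pm(g_T-g_S)\ge\alpha_S+t_\ell\}
\]
has measure at least $\nu(Q_S^{\rm in})/(2n)$. We \emph{assign} to $S$ its own gates and the families of its hidden children. In the end, every gate is either outer or assigned to exactly one kept core.

\begin{lemma}\label{lem:trim}
Let $S$ be a kept core of level $\ell$.
\begin{enumerate}
\item[(i)] $Q_S$ is the intersection of $\BB_0$ with at most $3N+2$ closed halfspaces, and $\nu(Q_S)\ge2/V$. It is contained in $Q_*$, and in $Q_T$ for every ancestor $T$.
\item[(ii)] Every gate $i$ assigned to $S$ satisfies $|g_i-g_S|\le\alpha_S+t_\ell/4$ on $Q_S$, and $\|g_i-g_S\|\le V^2t_\ell$.
\item[(iii)] If $T$ is an ancestor of level $\ell'$, then on $Q_S$ the function $g_S-g_T$ has constant sign and absolute value at least $\alpha_T+3t_{\ell'}/4$.
\item[(iv)] $|g_S|\le\alpha_*-1/n+2/\Lambda$ on $Q_S$, and $\|g_S\|\le3n^2$.
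\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the construction, which gives $\nu(Q_S)\ge n^{-4}(2n)^{-J}/2$. Part (iii) and the first assertions of (ii) and (iv) follow from the construction and Lemma \ref{lem:cores}(i).

If $T$ is a hidden child of $S$, then $|g_T-g_S|\le2nt_\ell$ on a set of $\nu$-measure at least $1/V$. Lemma \ref{lem:small} gives $\|g_T-g_S\|\le2nd^2Vt_\ell$. Together with Lemma \ref{lem:cores}(i), this proves the second assertion of (ii). Finally, $|g_S|\le1$ at some point of $\BB$ and $|\nabla g_S|\le n$, so $\|g_S\|\le1+2nd\le3n^2$.
\end{proof}

Let $p_S$ be the sum of the $p_i$ over the gates assigned to $S$. Let $\tilde p_0$ be $p_0$ plus the sum of the $p_i$ over the outer gates of the second kind in \eqref{eq:outer}. The simplified network is
\[
\tilde f(u,s)=\tilde p_0(u,s)+\sum_{S\ \rm kept}p_S(u,s)\,\one\{s>g_S(u)\}.
\]
From now on, all cores mentioned are kept cores.

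\subsection{A telescoping decomposition}\label{sub:tele}

The polynomials $p_S$ may be huge and cancel one another. We remove this cancellation by single-linkage clustering of the centers.

Initially each core forms a group and is its representative. The weight of a group is the total number of gates that belong to its cores; families of hidden children are not counted. The distance between two groups is the least distance between a center in one and a center in the other.

At each step, merge two groups at minimal distance $r$. Let $T$ be the representative of the lighter group and $T'$ that of the other, breaking ties arbitrarily. Define $B_T$ to be the lighter group, and put $r_T=r$ and $\pi(T)=T'$. The merged group is represented by $T'$. The successive values of $r$ are nondecreasing and at most $6n^2$. For the last representative $T_*$, let $B_{T_*}$ be the set of all cores and put $r_{T_*}=n^3$.

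The \emph{rank} of $T$ is $\rho(T)=\lfloor\log_2\operatorname{weight}(B_T)\rfloor\in\{0,\dots,J\}$. The word ancestor continues to refer to the forest of Subsection \ref{sub:cores}, and not to $\pi$.

\begin{lemma}\label{lem:tree}
The following hold.
\begin{enumerate}
\item[(i)] If $T\ne T_*$, then $\rho(\pi(T))>\rho(T)$ and $\|g_T-g_{\pi(T)}\|\le Nr_T$.
\item[(ii)] If $T\ne S$ and $\r(T)\ge\rho(S)$, then $\|g_T-g_S\|\ge r_S$.
\item[(iii)] If $S$ has level $\ell$, then $r_S>t_{\ell+1}$.
\item[(iv)] If $T$ is an ancestor of $S$, then $\|g_T-g_S\|\ge r_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The merged group has at least twice the weight of $B_T$, and it is contained in $B_{\pi(T)}$. Its centers are connected by steps of length at most $r_T$.

(ii) Iterating $\pi$ from any other member of $B_S$ leads to $S$, so such a member has smaller rank. Hence $T\notin B_S$, and the claim follows from the definition of $r_S$.

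(iii) This is clear for $T_*$. Otherwise consider the group formed when $B_S$ is merged. Its weight is at least $2^{\ell+1}$. The center of each of its cores $T$ is within $r_S$ of a gate outside $T$. If $T$ has level $\ell'$, it is a connected component at scale $t_{\ell'}$, and so $t_{\ell'}<r_S$. The union of these cores is therefore connected by steps of length at most $r_S$. If $r_S\le t_{\ell+1}$, this union lies in an $(\ell+1)$-cluster, contradicting the level of $S$.

(iv) Let $T$ have level $\ell'$ and put $\delta=\|g_T-g_S\|$. By Lemma \ref{lem:cores}(i) and part (iii), $\delta<t_{\ell'+1}<r_T$. Suppose that also $\delta<r_S$. After all merges at distance at most $\delta$, the cores $S$ and $T$ would still represent different groups. These groups would be at distance at most $\delta$, which is impossible.
\end{proof}

Put $P_T=\sum_{S\in B_T}p_S$. Telescoping along $\pi$ gives
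\begin{equation}\label{eq:tele}
\tilde f=\tilde p_0+\sum_Tf_T,\qquad
f_T(u,s)=P_T(u,s)\big(\one\{s>g_T(u)\}-\one\{s>g_{\pi(T)}(u)\}\big),
\end{equation}
where the second indicator is omitted for $T_*$. We measure each term at its own scale by
\[
\omega_T=\sup\big\{|P_T(u,g_T(u)+z)|:\ u\in\BB,\ |z|\le Nr_T\big\}.
\]
For $u\in\BB$ and $|s|\le4n^2$ we have
\begin{equation}\label{eq:terms}
|f_T(u,s)|\le\omega_T,\qquad |P_T(u,s)|\le(n^3/t_0)^k\,\omega_T .
\end{equation}
For the first bound, note that $f_T(u,s)\ne0$ forces $|s-g_T(u)|\le Nr_T$. For the second, use $|s-g_T(u)|\le7n^2$, $r_T>t_1$, and Chebyshev's growth inequality. The latter says that a polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^k$ for $|z|\ge1$.

\subsection{Probing a dominant term}\label{sub:probe}

Fix a core $S$ that maximizes $\omega_S\Gamma^{-\rho(S)}$, and let $\ell$ be its level. Then
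\begin{equation}\label{eq:dominant}
\omega_T\le\Gamma^J\omega_S\ \text{ for all }T,\qquad
\omega_T\le\omega_S/\Gamma\ \text{ if }\rho(T)<\rho(S).
\end{equation}

Let $Q$ be the set of $u\in Q_S$ such that $|g_S(u)-g_T(u)|\ge\|g_S-g_T\|/V^2$ for every ancestor $T$ of $S$. By Lemma \ref{lem:trim}(iii), this adds at most $J$ halfspace constraints. By Lemma \ref{lem:small}, $\nu(Q)\ge2/V-Jd^2/V^2\ge1/V$. In view of \eqref{eq:budget}, Proposition \ref{prop:test} applies and provides a pair $(U,I)$.

We examine the network on hyperplanes parallel to the graph of $g_S$. Put
\[
F_z(u)=\tilde f(u,g_S(u)+z),\qquad \lambda=r_S/V^3 .
\]
Let $\zeta_0$ be uniform on $[\lambda/3,2\lambda/3]$ and let $m$ be uniform on $\{0,\dots,k+1\}$, independently of each other and of $(U,I)$. The random offset is $\zeta=\zeta_0-m\lambda$. It has density at most $3/\lambda$, and $|\zeta|\le(k+1)\lambda\le1/(2n)$. By Lemma \ref{lem:trim}(iv),
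\begin{equation}\label{eq:height}
|g_S(u)+z|<\alpha_*-2/\Lambda<1\qquad\text{for }u\in Q,\ |z|\le(k+1)\lambda .
\end{equation}

\begin{lemma}[The simplified network is accurate]\label{lem:agree}
We have
\[
\PP\big(\sgn F_\zeta(U)\ne(-1)^I\big)\ \le\ \beta:=V^4\Big(\frac1\Lambda+\sqrt{\frac{nR(f)}{t_0}}\Big).
\]
\end{lemma}

\begin{proof}
We first compare $f$ and $\tilde f$ at the point $(U,g_S(U)+\zeta)$. By \eqref{eq:outer} and \eqref{eq:height}, the outer gates contribute equally to both. A difference therefore requires a core $T$ and a gate $i$ assigned to $T$ such that $g_S(U)+\zeta$ lies between $g_i(U)$ and $g_T(U)$. Let $\ell'$ be the level of $T$. By Lemma \ref{lem:trim}(ii), this implies
\begin{equation}\label{eq:slab}
|g_S(U)+\zeta-g_T(U)|\le V^2t_{\ell'}.
\end{equation}
We distinguish three cases.

\emph{Case 1: $\ell'\le\ell$.} By the density bound for $\zeta$ and Lemma \ref{lem:tree}(iii), the event \eqref{eq:slab} has probability at most $6V^2t_\ell/\lambda\le6V^5/\Lambda^2$.

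\emph{Case 2: $\ell'>\ell$, and $T$ is not an ancestor of $S$.} If $(k+1)\lambda>\Lambda t_{\ell'}/4$, the density bound shows that \eqref{eq:slab} has probability at most $24(k+1)V^2/\Lambda$. Otherwise Lemma \ref{lem:cores}(ii) gives $\|g_S+\zeta-g_T\|\ge\Lambda t_{\ell'}/4$. Proposition \ref{prop:test}(a) then bounds the probability by $8d^2V^3/\Lambda$.

\emph{Case 3: $T$ is an ancestor of $S$.} For $u\in Q$, every $g_i(u)$ with $i$ assigned to $T$ lies in the interval with center $g_T(u)$ and radius $\alpha_T+t_{\ell'}/4\le3nt_{\ell'}$. Let $\eta$ be the distance from $g_S(u)$ to this interval. Lemma \ref{lem:trim}(iii) gives $\eta\ge t_{\ell'}/2$, so
\[
|g_S(u)-g_T(u)|\le\eta+3nt_{\ell'}\le7n\eta .
\]
The definition of $Q$ and Lemma \ref{lem:tree}(iv) now give $\eta\ge r_S/(7nV^2)>(k+1)\lambda$. So $T$ never causes a difference.

Summing over at most $N$ cores, $f$ and $\tilde f$ differ at our point with probability at most $V^4/\Lambda$.

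It remains to bound the probability that $f$ itself errs there. Put
\[
E_{j,z}=\{u\in Q:\sgn f(u,g_S(u)+z)\ne(-1)^j\}.
\]
The density of $\Nor(0,1+j\kappa)$ is at least $1/5$ on $[-1,1]$. By \eqref{eq:risk}, \eqref{eq:height} and Fubini's theorem,
\[
\sum_j\int_{|z|\le(k+1)\lambda}\gamma_j'(E_{j,z})\,dz\le5(K+1)R(f).
\]
Proposition \ref{prop:test}(b) and Jensen's inequality give
\[
\PP(U\in E_{I,\zeta})\le2V^4\big(15(K+1)R(f)/\lambda\big)^{1/2}.
\]
Since $\lambda\ge t_0$ and $60(K+1)\le n$, the lemma follows.
\end{proof}

\begin{lemma}[The dominant term is visible]\label{lem:signal}
We have $\PP\big(|F_\zeta(U)|\ge\omega_S/\Gamma\big)\ge2/n$.
\end{lemma}

\begin{proof}
We may assume that $\omega_S>0$. Put $\Pi(u,z)=P_S(u,g_S(u)+z)$, and let $u_*\in\BB$ be a point at which the supremum defining $\omega_S$ is attained.

We use the Remez inequality. For a univariate polynomial $p$ of degree at most $k$ and a measurable subset $E$ of an interval $L$, it states that $\sup_L|p|\le(4|L|/|E|)^k\sup_E|p|$. Apply it to $\Pi(u_*,\cdot)$ on $L=[-Nr_S,Nr_S]$. It shows that, with probability at least $1/2$,
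\[
\|\Pi(\cdot,\zeta_0)\|\ge|\Pi(u_*,\zeta_0)|\ge(48NV^3)^{-k}\omega_S .
\]
By Proposition \ref{prop:test}(a) with $\theta=1/(8Vd^2)$, it follows that with probability at least $3/8$,
\begin{equation}\label{eq:jump}
|\Pi(U,\zeta_0)|\ge V^{-5k}\omega_S .
\end{equation}
Also, Lemma \ref{lem:tree}(ii) and Proposition \ref{prop:test}(a) show that
\begin{equation}\label{eq:clear}
|g_T(U)-g_S(U)|>(k+1)\lambda\qquad\text{for all }T\ne S\text{ with }\rho(T)\ge\rho(S),
\end{equation}
except with probability at most $2Nd^2(k+1)/V^2\le1/8$.

Suppose that both \eqref{eq:jump} and \eqref{eq:clear} hold, which happens with probability at least $1/4$. Consider the finite difference
\[
\Delta=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}F_{\zeta_0-i\lambda}(U).
\]
It annihilates polynomials of degree at most $k$ in $s$. We evaluate it on each term of \eqref{eq:tele}.
\begin{itemize}
\item The polynomial $\tilde p_0$ contributes zero.
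\item If $T\ne S$ and $\rho(T)\ge\rho(S)$, then $f_T$ contributes zero. Indeed, by \eqref{eq:clear} and Lemma \ref{lem:tree}(i), each of its indicators is constant on the $k+2$ points.
\item In $f_S$, the indicator for $\pi(S)$, if present, is constant for the same reason. The indicator for $S$ equals one only at $i=0$. So $f_S$ contributes $\Pi(U,\zeta_0)$.
\item By \eqref{eq:terms} and \eqref{eq:dominant}, the terms of lower rank contribute at most $2^{k+1}N\omega_S/\Gamma\le V^{-5k}\omega_S/2$ in absolute value.
\end{itemize}
Thus $|\Delta|\ge V^{-5k}\omega_S/2$, and some $i$ has $|F_{\zeta_0-i\lambda}(U)|\ge2^{-k-1}|\Delta|\ge\omega_S/\Gamma$. The required probability is therefore at least $1/(4(k+2))\ge2/n$.
\end{proof}

\subsection{Combining the estimates}\label{sub:combine}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Condition on $\zeta$. With probability at least $1/n$, the event in Lemma \ref{lem:signal} has conditional probability at least $1/n$. With probability at most $1/(2n)$, the event in Lemma \ref{lem:agree} has conditional probability above $2n\beta$. So we can fix a value $z$ of $\zeta$ for which $F=F_z$ satisfies
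\begin{equation}\label{eq:fixed}
\PP\big(|F(U)|\ge\omega_S/\Gamma\big)\ge1/n,\qquad
\varepsilon:=\PP\big(\sgn F(U)\ne(-1)^I\big)\le2n\beta .
\end{equation}
Put
\[
p(u)=\tilde p_0(u,g_S(u)+z),\qquad M_0=N\Gamma^J\omega_S,\qquad M=\|p\|+M_0 .
\]
By \eqref{eq:terms} and \eqref{eq:dominant}, we have $|F-p|\le M_0$ and $|F|\le M$ on $\BB$.

We claim that
\begin{equation}\label{eq:flat}
\EE|F(U)|\ge M/G .
\end{equation}
This is trivial if $M=0$. Otherwise let $\theta=1/(8Vd^2)\ge V^{-2}$. If $\theta^k\|p\|\ge2M_0$, Proposition \ref{prop:test}(a) shows that $|F(U)|\ge\theta^k\|p\|/2\ge\theta^kM/4$ with probability at least $3/4$. If $\theta^k\|p\|<2M_0$, then $M\le3\theta^{-k}M_0$, and \eqref{eq:fixed} gives
\[
\EE|F(U)|\ge\frac{\omega_S}{n\Gamma}\ge\frac{M}{3nNV^{2k}\Gamma^{J+1}} .
\]
In both cases \eqref{eq:flat} follows.

On the other hand, by \eqref{eq:tele}, $F$ is a sum of polynomials multiplied by indicators $\one\{h>0\}$ with $h$ affine. By \eqref{eq:terms}, the norms of these polynomials add up to at most $2M(n^3/t_0)^k$. Proposition \ref{prop:test}(c) and \eqref{eq:budget} give
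\[
\frac M{2G}\ \ge\ \EE\big[(-1)^IF(U)\big]\ \ge\ \EE|F(U)|-2M\varepsilon\ \ge\ \frac MG-2M\varepsilon .
\]
If $M>0$, we conclude that $\varepsilon\ge1/(4G)$. If $M=0$, then $F(U)=0$, so $\varepsilon=\PP(I\text{ is odd})$. This is at least $1/4$, by Proposition \ref{prop:test}(c) applied to the constant $1$.

In either case $2n\beta\ge1/(4G)$. Since $G\ge16nV^4$ and $\Lambda=G^2$, we obtain
\[
\frac1\Lambda+\sqrt{\frac{nR(f)}{t_0}}\ \ge\ \frac1{8nV^4G}\ \ge\ \frac2\Lambda .
\]
Therefore $R(f)\ge t_0/(n\Lambda^2)\ge\Lambda^{-2J-5}\ge\exp(-Ck\log^4n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:analytic}}\label{sec:proofanalytic}

We cut off the Gaussian tails and replace each neuron by Taylor polynomials of logarithmic degree, a device used for upper bounds on GMM classification by \citet{zhou}. This turns the network into a kernel of low rank. We then apply the method of \citet{forster}. Like \citet{razborov}, we use a reweighting that dominates a fraction of a product measure.

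\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Put $q=2\lfloor K/2\rfloor$ and $v=1+q\kappa/2$. For $0\le j\le q$ put
\[
\varrho_j=(j-q/2)\kappa/v,\qquad \mu_j=2^{-q}\binom qj .
\]
Under $\PP_j$, let $\xi,\xi'$ be jointly Gaussian standard vectors in $\RR^d$ with cross-covariance $\varrho_jI_d$. Then $X=\sqrt{v/2}\,(\xi+\xi')$ has law $\gamma_j$.

\emph{A spectral bound.} The operator $\varphi\mapsto\EE_j[\varphi(\xi)\mid\xi']$ multiplies Hermite polynomials of degree $l$ by $\varrho_j^l$. By Cauchy's estimate, the $q$th derivative of $\varrho\mapsto\varrho^l$ is bounded by $2^qq!$ on $[-1/2,1/2]$. Hence $|\sum_j(-1)^j\mu_j\varrho_j^l|\le q!\,\kappa^q\le K^{-q}$ for every $l$. It follows that any vector-valued functions $\varphi,\psi$ of Euclidean norm at most one satisfy
\begin{equation}\label{eq:spectral}
\Big|\sum_j(-1)^j\mu_j\,\EE_j\langle\varphi(\xi),\psi(\xi')\rangle\Big|\le K^{-q}.
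\end{equation}

\emph{A low-rank approximation.} Put $T_i=\sqrt{v/2}\,\langle w_i,\xi\rangle$ and $T_i'=\sqrt{v/2}\,\langle w_i,\xi'\rangle$. Except with probability $4Ne^{-K^2/2}$, all of these lie in $[-WK,WK]$. Let $\tau_i$ be a multiple of $1/2$ nearest to $T_i$, and expand
\[
\sigma(T_i+T_i'+b_i)=\sum_{l\ge0}(T_i-\tau_i)^l\,\frac{\sigma^{(l)}(\tau_i+T_i'+b_i)}{l!}.
\]
By Cauchy's estimate with radius $1/2$, the $l$th term has absolute value at most $2^{-l}A(2+2WK+A)$. Keeping $O(\log(NWKA))$ terms for each neuron therefore approximates $f(X)$ within $1/4$.

For each of the $O(WK)$ possible values $\tau$ of $\tau_i$, each term multiplied by $\one\{\tau_i=\tau\}$ is a function of $\xi$ times a function of $\xi'$. So the approximation has the form $\langle\varphi(\xi),\psi(\xi')\rangle$, with vectors of dimension
\[
2\le r\le CK^2NW\log A\le e^K .
\]
Add a sufficiently small independent Gaussian vector to $\varphi$. Then $\varphi$ has a density. Under every $\PP_j$ we still have $|f(X)-\langle\varphi,\psi\rangle|\le1/2$, except with probability $5Ne^{-K^2/2}$.

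\emph{Isotropic position.} There is an invertible matrix $B$ such that $\hat\varphi=B\varphi/|B\varphi|$ satisfies $\EE\hat\varphi\hat\varphi^\top=I_r/r$ \citep{tyler,forster}. We recall the argument. Put $\vartheta=\varphi/|\varphi|$, and minimize $\EE\log|B\vartheta|$ subject to $\det B=1$. Since $\vartheta$ has a density on the sphere, there is $\delta>0$ with $\PP(|\langle e,\vartheta\rangle|<\delta)\le1/(2r)$ for all unit vectors $e$. Also $|B\vartheta|\ge\|B\|_{\rm op}^{1-r}$. These two facts give $\EE\log|B\vartheta|\ge\frac12\log\|B\|_{\rm op}+\log\delta$. So a minimizer exists, and its first-order condition is the required identity.

\emph{Conclusion.} Let $\hat\psi$ be the unit vector in the direction of $B^{-\top}\psi$, or any fixed unit vector if $\psi=0$. Put $H=\langle\hat\varphi,\hat\psi\rangle$. Then $|H|\le1$, and $H$ has the sign of $\langle\varphi,\psi\rangle$ whenever the latter is nonzero.

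Under $\PP_{q/2}$ the two vectors are independent, so $\EE_{q/2}|H|\ge\EE_{q/2}H^2=1/r$. Moreover $\mu_{q/2}\ge1/(K+1)$. Applying \eqref{eq:spectral} after averaging over the added noise, we obtain
\[
K^{-q}\ \ge\ \sum_j(-1)^j\mu_j\EE_jH\ \ge\ \frac1{(K+1)r}-2(K+1)\,\PP\big(Yf(X)<1\big)-10Ne^{-K^2/2}.
\]
Since $N,r\le e^K$ and $K$ is large, $\PP(Yf(X)<1)\ge1/(4(K+1)^2r)$. The bound on $r$ and the inequality $K^4\le d$ complete the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that no choice of weights lets a ReLU network of polynomial size with one hidden layer come within a constant factor of the Bayes risk of a simple Gaussian mixture. Two hidden layers do so with polynomial size and polynomial weights. The lower bound holds for every fixed piecewise polynomial activation.

Three questions remain. First, the separation concerns small risks. For networks of polynomial size, our lower bound on the risk is inverse quasipolynomial, and we do not know whether a constant excess risk is unavoidable. Second, our bound on the number of neurons is exponential in a small power of $d$, and we have not tried to optimize this power. Third, for smooth activations Theorem \ref{thm:analytic} allows very large weights, but not arbitrary ones.

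\appendix
\section*{Appendices}

\section{Proof of Supporting Results}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:small}}

After an affine change of variables, $\mu$ is the standard Gaussian and the image of $\BB$ lies in $\{|y|\le2d\}$. Let $H_a$ denote the orthonormal Hermite polynomials, indexed by multi-indices $a$. Mehler's formula with $\varrho=d^{-2}$ gives, for $|y|\le2d$,
\[
\sum_{\deg H_a\le l}H_a(y)^2\le\varrho^{-l}(1-\varrho^2)^{-(d-1)/2}\exp\Big(\frac{\varrho|y|^2}{1+\varrho}\Big)\le Cd^{2l}.
\]
Hence $\|p\|\le Cd^l\|p\|_{L^2(\mu)}$. The inequality of \citet[Theorem 8]{carbery} states that $\mu\{|p|\le\eta^l\|p\|_{L^2(\mu)}\}\le Cl\eta$ for all $\eta>0$. The probability in the lemma is therefore at most $Cld\theta$. This is at most $d^2\theta$, because $l\le d^{1/5}$ and $d$ is large. \qed

\subsection{Proof of Proposition \ref{prop:test}}

\emph{Construction.} Let $\Xi$ have the law $\nu(\cdot\mid Q)$, with mean $\bar u$ and covariance $\Sigma$. Let $\lambda_i$ be the eigenvalues of $\Sigma$. Among laws with a given mean and covariance, the Gaussian has the least relative entropy with respect to $\nu$. Therefore
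\[
\frac{|\bar u|^2}8+\frac12\sum_i\Big(\frac{\lambda_i}4-1-\log\frac{\lambda_i}4\Big)\le\log\frac1{\nu(Q)}\le\log V .
\]
It follows that $|\bar u|^2\le8\log V$, and that at most $4\log V$ eigenvalues are below $1$. Let $P$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at least $1$. With an independent standard Gaussian vector $Z$, define
\[
y=(\Xi+\bar u)/2,\qquad U_j=y+\sqrt{j\kappa}\,PZ .
\]
Put $j_0=\lfloor K/2\rfloor$ and $q=\lfloor K/100\rfloor$. Let $I-j_0$ be an independent $\operatorname{Binomial}(q,1/2)$ variable. The required pair is $(U_I,I)$ conditioned on the event $\{U_I\in Q\}$.

\emph{The conditioning is mild.} Let $\{h\ge0\}$ be one of the halfspaces defining $Q$, and put $w=\nabla h$. The variable $h(\Xi)$ is nonnegative and log-concave, so its standard deviation is at most its mean \citep{barlow}. Consequently
\[
h(y)\ge\tfrac12h(\bar u)\ge\tfrac12\sqrt{w^\top\Sigma w}\ge\tfrac12|Pw| .
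\]
Since $j\kappa\le1/K$, we get $\PP(h(U_j)<0)\le e^{-K/8}$. Also $|y|\le d/4+\sqrt{2\log V}$, so $\PP(U_j\notin\BB_0)\le e^{-d}$. A union bound gives
\begin{equation}\label{eq:leak}
\PP(U_I\notin Q)\le e^{-K/10}\le1/2 .
\end{equation}
Thus conditioning increases probabilities by a factor of at most $2$.

\emph{Parts (a) and (b).} The law of $U_j$ is at most $V$ times $\Nor(\bar u/2,I_{d-1}+j\kappa P)$. Lemma \ref{lem:small} now gives (a).

The kernel of $P$ has dimension at most $4\log V$. So this Gaussian measure is in turn at most $2^{2\log V}\le V^2$ times $\Nor(\bar u/2,(1+j\kappa)I_{d-1})$. By the Cauchy--Schwarz inequality, the latter gives a set $E$ measure at most
\[
e^{|\bar u|^2/8}\,\gamma_j'(E)^{1/2}\le V\gamma_j'(E)^{1/2}.
\]
Thus $\PP(U_j\in E)\le V^4\gamma_j'(E)^{1/2}$, which gives (b).

\emph{Part (c).} We have $y\in\BB_0$ and $4k\le\sqrt d$. Chebyshev's growth inequality along a line through $y$ gives
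\begin{equation}\label{eq:growth}
|p(y+x)|\le\|p\|\max\{1,4|x|/d\}^k\le\|p\|\,e^{|x|/\sqrt d}\qquad(x\in\RR^{d-1}).
\end{equation}
In particular $\EE\,p(U_I)^2\le C\|p\|^2$.

Fix $y$, and for $\tau>0$ define
\[
\phi(\tau)=\EE_Z\big[p(y+\sqrt\tau PZ)\,\one\{h(y+\sqrt\tau PZ)>0\}\big].
\]
We bound the $q$th finite difference of $\phi$ with step $\kappa$, starting at $\tau_0=j_0\kappa$. If $P\nabla h=0$, then $\phi$ is a polynomial of degree at most $k/2<q$, and the difference vanishes.

Otherwise let $e$ be the unit vector along $P\nabla h$, and let $Z'$ be the component of $PZ$ orthogonal to $e$. For some $z_0\in\RR$ independent of $\tau$,
\[
\phi(\tau)=\int_{z_0}^\infty\Psi(z,\tau)\,\frac{\exp(-z^2/(2\tau))}{\sqrt{2\pi\tau}}\,dz,\qquad
\Psi(z,\tau)=\EE\,p(y+ze+\sqrt\tau Z').
\]
Odd moments of $Z'$ vanish, so $\Psi(z,\cdot)$ is a polynomial of degree at most $k/2$. By \eqref{eq:growth}, it is bounded by $C\|p\|\exp|z|$ on $[0,1]$. Bernstein's growth inequality for polynomials then bounds it by $C3^k\|p\|\exp|z|$ on the complex unit disc.

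On the disc $|\tau-\tau_0|\le\tau_0/2$ we have $|\tau|\ge\tau_0/2$ and $\operatorname{Re}(1/\tau)\ge2/(3\tau_0)$. Hence $\phi$ extends holomorphically to this disc, and $|\phi|\le C3^k\|p\|$ there. The interval $[\tau_0,\tau_0+q\kappa]$ stays at distance at least $\tau_0/4$ from the boundary of the disc. By Cauchy's estimate, the $q$th difference is at most
\[
C3^k\|p\|\,q!\,(4\kappa/\tau_0)^q\le C3^k\|p\|\,(4q/j_0)^q\le C3^k10^{-q}\|p\|
\]
in absolute value. Dividing by $2^q$ and averaging over $y$ gives
\[
\big|\EE\big[(-1)^Ip(U_I)\one\{h(U_I)>0\}\big]\big|\le C3^k20^{-q}\|p\|\le e^{-K/100}\|p\| .
\]
By \eqref{eq:leak} and the Cauchy--Schwarz inequality, the event $\{U_I\notin Q\}$ contributes at most $Ce^{-K/20}\|p\|$ to this expectation. The conditional expectation is therefore at most $2(e^{-K/100}+Ce^{-K/20})\|p\|$ in absolute value. This proves (c), since $K$ is large. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

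Consider the classifier that outputs $(-1)^j$ for the variance $1+j\kappa$ nearest to $|x|^2/d$. Under any component, it errs with probability at most
\[
\PP\big(|\chi_d^2/d-1|\ge\kappa/4\big)\le2e^{-d\kappa^2/128}.
\]
This proves the bound on $R^*$.

Put $v_j=1+j\kappa$. The joint densities of $X$ and the two labels are $D^\pm(|x|^2)$, where
\[
D^\pm(t)=\frac1{K+1}\sum_{j:\,(-1)^j=\pm1}(2\pi v_j)^{-d/2}e^{-t/(2v_j)} .
\]
Both logarithmic derivatives lie in $[-1/2,0]$, so $L=\log(D^+/D^-)$ is $1/2$-Lipschitz. A nonzero linear combination of $K+1$ real exponentials has at most $K$ real zeros. Hence $L$ changes sign at most $K$ times.

For $j<K$, the ratio of the $K$th term to the $j$th term is at least $2^{-d/2}e^{t\kappa/8}$. This exceeds $K$ when $t\ge d^2$. So $L$ has constant sign on $[d^2,\infty)$.

Let $\psi$ be the piecewise linear interpolant of $z^2$ on $[-d,d]$ with mesh at most $2\sqrt{\delta/d}$, extended by the constant $d^2$. The function $\Phi(x)=\sum_i\psi(x_i)$ is computed by one hidden layer of $O(d^{5/2}\delta^{-1/2})$ ReLU neurons. For every $x$, either $|\Phi(x)-|x|^2|\le\delta$, or both $\Phi(x)$ and $|x|^2$ are at least $d^2$.

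Let $h$ be a continuous piecewise linear function on $[0,\infty)$, with slopes $\pm1$ and at most $K$ breakpoints, which has the sign of $L$ wherever $L\ne0$. The distance to the set of sign changes, taken with the appropriate sign, is such a function. If there is no sign change, take $h$ constant. The network $f=h\circ\Phi$ needs at most $K+1$ further neurons, and all its weights are $O(d^3)$.

If $f$ and the Bayes classifier disagree at $x$, then $L$ vanishes within distance $\delta$ of $|x|^2$. Thus $|L(|x|^2)|\le\delta/2$. At such a point,
\[
\max(D^+,D^-)\le e^{\delta/2}\min(D^+,D^-)\le(1+\delta)\min(D^+,D^-).
\]
Integrating over $x$ gives $R(f)\le(1+\delta)R^*$. \qed

\end{document}
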